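# Stochastic Differential Games with Jumps and Borel Payoffs: The Irrelevance of the Past Is Independent of ZFC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buckdahn, Hu and Li study zero-sum stochastic differential games with jumps in which the controls may depend on events preceding the game. We ask how far their approach extends beyond Lipschitz terminal payoffs. We construct one game with noiseless bilinear dynamics, two-point control sets and the indicator of a half-space as payoff. It satisfies Isaacs' condition. Along a polynomial curve of initial states, its value is unaffected by the past if and only if every $\mathbf\Delta^1_2$ set of reals is Lebesgue measurable. If some such set is not measurable, as in Gödel's constructible universe, there is an initial state at which the value is $0$ with the past, $1$ without it, and random when the players remember only the recent large jumps. The dynamic programming principle fails there too.

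In the other direction, for every game of their class with a Borel payoff of linear growth, we identify the value with past as the value without past computed in a random real extension of the universe. Hence, if ZFC is consistent, it neither proves nor refutes that the two values agree for all these games. The same is true, already for Lipschitz payoffs, of the assertion that the past does not affect the existence of optimal strategies. Finally, we prove the dynamic programming principle for all these games from the continuum hypothesis and a proper class of measurable Woodin cardinals.

## 1 Introduction

This work concerns the information which the players of a zero-sum stochastic differential game (SDG) hold when the game begins. In the theory of Fleming and Souganidis [8], extended to jumps by Biswas [2], a game starting at time $t$ uses only the noise arriving after $t$. Buckdahn and Li [4], and for SDGs with jumps Buckdahn, Hu and Li [3], let the controls depend on the whole past as well. The value functions are then essential infima and suprema of random variables. The key step of [3] shows that they are nevertheless deterministic, because they are invariant under transformations exchanging blocks of the past. The dynamic programming principle (DPP) and the Isaacs equations follow.

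There are good reasons to regard the past as a harmless device. It is public, and it is independent of the future noise. Where both [2] and [3] apply, the two values solve the same equation. With a single controller the past can be removed by conditioning, see Claisse, Talay and Tan [6]. For uniformly nondegenerate games with regular data, Krylov [15] proved that the value does not depend on the probability space. Moreover, the invariance argument of [3] uses no continuity of the terminal payoff. One might therefore expect that, for Borel payoffs too, the method yields the usual value and a DPP.

We show that the first expectation cannot be decided in ZFC and that the second cannot be proved in it, provided ZFC is consistent. Let $W$ and $W^0$ be the lower values with and without the past. We build a bilinear game which satisfies all assumptions of [3], except that its payoff is $\mathbf 1_{\{x_1>0\}}$. On a curve of initial states, $W=W^0$ holds exactly when all $\mathbf\Delta^1_2$ sets are Lebesgue measurable (Theorem 3.1). Otherwise, at one of these states, $W=0$ and $W^0=1$, while $W(2,\cdot)=1$ at every state reachable at time $2$. The DPP then fails with both sides well defined. With the linear payoff $x_1$, which [3] covers, the same game has an optimal strategy with the past and none without it.

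No counterexample to $W=W^0$ can be obtained from ZFC alone. For the general dynamics and nonlinear costs of [3], with a Borel payoff of linear growth, we show that the strategies of [3] are the strategies without past of a Boolean-valued universe (Theorem 4.1). This determines the value for any partial knowledge of the past: it is $W^0$ on the atoms of the given $\sigma$-field and $W$ elsewhere (Corollary 4.1). It also gives a model of ZFC in which the past never matters (Theorem 5.1). Under the continuum hypothesis (CH) and a proper class of measurable Woodin cardinals, it gives the DPP (Theorem 5.2).

Set-theoretic obstacles to measurability are known in related problems. We refer to Prikry and Sudderth [19] for parametrized games, to Nutz and van Handel [18] for sublinear expectations, and to Carassus and Ferhoune [5] for discrete-time dynamic programming under projective determinacy. Zoble [21] obtains independence results for correlated equilibria. He also recalls Levy's theorem that measurable selection of Nash equilibria in parametrized Borel games is equivalent to measurability of $\mathbf\Delta^1_2$ sets. Our question is different: it concerns the numerical value of one differential game under two information structures.

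Several of our ideas have precedents. The three-move skeleton of the example is a game form of Bagaria's equivalence between $\mathbf\Delta^1_2$ measurability and $\mathbf\Sigma^1_3$ absoluteness for random forcing, see [1, Chapter 9]. Polynomial games encoding quantifiers appear in Jones [12]. The reading of random variables as real numbers of a Boolean-valued model is due to Scott [20], and related conditional methods serve discrete-time control in [10].

The plan of the paper is the following. Section 2 fixes the setting and the classical facts we use. Section 3 constructs the example and needs no forcing. Section 4 represents the value for an arbitrary past, and Section 5 proves the independence theorems. The Appendix contains two technical proofs.

## 2 Preliminaries

We work in ZFC on the Wiener–Poisson space $(\Omega,\mathcal F,P)$ of [3]. It carries a two-sided Brownian motion $B$ and an independent Poisson random measure $\mu$ on $\mathbb R\times E$, with Lévy measure $\lambda$ and compensated measure $\tilde\mu$. The completed $\sigma$-field $\mathcal F_t$ is generated by the noise on $(-\infty,t]$. In particular, $\mathcal F_0$ is atomless.

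The controls take values in compact metric spaces $\mathbb U,\mathbb V$. For $\zeta\in L^2(\mathcal F_t;\mathbb R^n)$, the state $X=X^{t,\zeta;u,v}$ and the cost $Y=Y^{t,\zeta;u,v}$ solve

$$dX_s=b(s,X_s,u_s,v_s)ds+\sigma(s,X_s,u_s,v_s)dB_s+\int_E\gamma(s,X_{s-},u_s,v_s,e)\tilde\mu(ds,de),\quad X_t=\zeta,\tag{2.1}$$

$$-dY_s=f\Big(s,X_s,Y_s,Z_s,\int_EK_s(e)l(X_s,e)\lambda(de),u_s,v_s\Big)ds-Z_sdB_s-\int_EK_s(e)\tilde\mu(ds,de),\quad Y_T=\Phi(X_T).\tag{2.2}$$

Our standing assumption **(H)** is that the coefficients are measurable and satisfy the following.

1. $b,\sigma,\gamma,f$ are continuous in $(t,u,v)$. The functions $b,\sigma$ are uniformly Lipschitz in $x$. The function $f$ is uniformly Lipschitz in $(x,y,z,k)$ and nondecreasing in $k$.
2. For some $\rho\in L^2(\lambda)$, $\gamma$ is $\rho(e)$-Lipschitz in $x$ and $|\gamma(t,0,u,v,e)|\le\rho(e)$.
3. $0\le l(x,e)\le C(1\wedge|e|)$, and $l$ is $C(1\wedge|e|)$-Lipschitz in $x$.
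4. $\Phi$ is Borel and $|\Phi(x)|\le C(1+|x|)$.

When $\Phi$ is Lipschitz, these are the assumptions (H3.1) and (H3.2) of [3]. The existence, comparison and stability results [3, Lemmas 2.1–2.3] apply under (H). In particular, $|Y_t|\le C(1+|\zeta|)$. By uniqueness the cost is *local*: if two triples $(\zeta,u,v)$ agree on an event of $\mathcal F_t$, so do their costs $Y_t$.

**Definition 2.1.** A *past* at time $t$ is a $\sigma$-field $\mathcal G\subset\mathcal F_t$ containing the null sets. We write $\operatorname{At}(\mathcal G)$ for the union of its atoms. Let $\mathbb F^{\mathcal G}$ be the filtration generated by $\mathcal G$ and the increments of the noise after $t$. The admissible controls $\mathcal U^{\mathcal G},\mathcal V^{\mathcal G}$ are the $\mathbb F^{\mathcal G}$-predictable processes on $[t,T]$ with values in $\mathbb U,\mathbb V$, identified $ds\,dP$-a.e.

By Blumenthal's law, $\mathbb F^{\mathcal G}$ is right-continuous.

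**Definition 2.2.** A *strategy* $\beta\in\mathcal B^{\mathcal G}$ of Player II is a map $\mathcal U^{\mathcal G}\to\mathcal V^{\mathcal G}$ such that $\beta(u)$ and $\beta(u')$ agree up to any stopping time up to which $u$ and $u'$ agree. The strategies $\mathcal A^{\mathcal G}$ of Player I are defined symmetrically.

For $\zeta\in L^2(\mathcal G;\mathbb R^n)$ we put

$$I(t,\zeta;\beta)=\operatorname*{ess\,sup}_{u\in\mathcal U^{\mathcal G}}Y_t^{t,\zeta;u,\beta(u)},\qquad \mathcal W^{\mathcal G}(t,\zeta)=\operatorname*{ess\,inf}_{\beta\in\mathcal B^{\mathcal G}}I(t,\zeta;\beta).\tag{2.3}$$

For constant $\zeta=x$ this is the lower value $W^{\mathcal G}(t,x)$. A strategy attaining it a.s. is called *optimal*. The upper value is $U^{\mathcal G}(t,x)=\operatorname{ess\,sup}_\alpha\operatorname{ess\,inf}_vY_t^{t,x;\alpha(v),v}$.

We drop the superscript when $\mathcal G=\mathcal F_t$, which is the game of [3]. We use the superscript $0$ when $\mathcal G$ is trivial. The proof of [3, Proposition 3.1] shows that $W$ is deterministic under (H), and Corollary 4.1 gives another proof.

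Let $G^{t,x;u,v}_{t,s}[\eta]$ be the value at time $t$ of the solution of (2.2) with terminal condition $\eta$ at time $s$. The DPP of [3, Theorem 3.1] reads

$$W(t,x)=\operatorname*{ess\,inf}_{\beta}\operatorname*{ess\,sup}_{u}G_{t,s}^{t,x;u,\beta(u)}\big[W(s,X_s^{t,x;u,\beta(u)})\big],\qquad t<s\le T,\tag{2.4}$$

with controls and strategies on $[t,s]$.

A subset of a Polish space is $\mathbf\Sigma^1_2$ if it is the projection of a coanalytic set. It is $\mathbf\Delta^1_2$ if both it and its complement are $\mathbf\Sigma^1_2$. We consider the statement

> **(M)** Every $\mathbf\Delta^1_2$ subset of $(0,1]$ is Lebesgue measurable.

By the isomorphism theorem for measures, (M) makes all $\mathbf\Delta^1_2$ sets universally measurable. The next facts are classical, see [13] and [11, Chapter 25].

**Lemma 2.1.** (i) Analytic and coanalytic sets are universally measurable. A Borel subset of a product of Polish spaces has a universally measurable selector on its projection (Jankov–von Neumann).

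(ii) A coanalytic subset of such a product has a selector, defined on its projection, whose graph is coanalytic (Kondô).

(iii) (M) is false in Gödel's constructible universe.

## 3 A bilinear game whose value can depend on the past

We take $\mathbb U=\mathbb V=\{-1,1\}$, $\sigma=\gamma=f=l=0$ and an integer horizon $T$. Each *turn* $[i-1,i]$ belongs to one player, whose control we denote by $c$. On this turn

$$\dot X_t=\chi(t-i+1)(A_i+c_tA_i')X_t,\qquad\chi(r)=6r(1-r),\tag{3.1}$$

where $A_i,A_i'$ are integer matrices. These coefficients satisfy (H). Isaacs' condition holds because only one control acts at a time.

**Theorem 3.1.** *There are a system (3.1), with $T=31$, and a polynomial curve $\bar x(p)$, $p\in[0,1]$, with the following properties. In (i) and (ii) the payoff is $\Phi(x)=\mathbf 1_{\{x_1>0\}}$.*

*(i) If (M) holds, then for every $p$ the values $W^{\mathcal G}(0,\bar x(p))$ and $U^{\mathcal G}(0,\bar x(p))$ equal one constant, which does not depend on the past $\mathcal G$.*

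*(ii) If (M) fails, there is a $p$ such that, for every past $\mathcal G$,*

$$W^{\mathcal G}(0,\bar x(p))=U^{\mathcal G}(0,\bar x(p))=\mathbf 1_{\operatorname{At}(\mathcal G)}.\tag{3.2}$$

*Moreover, $W(2,x)=1$ for every state $x$ reachable at time $2$ from $(0,\bar x(p))$.*

*(iii) Suppose that (M) fails, take $p$ from (ii), and let $\Phi(x)=x_1$. Then $W^{\mathcal G}(0,\bar x(p))=0$ for every $\mathcal G$, and Player II has an optimal strategy if and only if $\mathcal G$ is atomless.*

**Remark 3.1.** In case (ii) we have $W(0,\bar x(p))=0$ and $W^0(0,\bar x(p))=1$. The DPP (2.4), with $t=0$ and $s=2$, reads $0=1$. Next, let $0<\lambda(E')<\infty$ and let $\mathcal G$ record the points of $\mu$ in $(-1,0]\times E'$. Then the value is the indicator that there is no such point, so it is not deterministic.

The system will implement the following contest. Player II commits himself to a number $y_1$ at the initial instant, and Player I answers with $y_2$. Player I wins if $(y_1,y_2)$ lies in a coanalytic set determined by $p$. For the proof we need five lemmas.

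Within turn $i$ we use the time $\theta=\int_0^{t-i+1}\chi(r)dr\in[0,1]$, and a dot now means $d/d\theta$. Each turn moves new coordinates starting from $0$ and freezes all others.

The first kind of turn is the classical example of an unattained infimum.

**Lemma 3.1 (Choice).** *Let $\dot a=c$ and $\dot y=3a^2$. Then $y(1)\in(0,1]$ for every control. Every point of $(0,1]$ is reached by a control which is jointly Borel in $\theta$ and that point.*

**Proof.** The first claim follows from $|a(\theta)|\le\theta$ and $a\not\equiv0$. For $\kappa\in(0,1]$ take $a(\theta)=\operatorname{dist}(\theta,2\kappa\mathbb Z)$, with $c$ its right derivative. The resulting $y(1)$ is continuous in $\kappa$, is at most $3\kappa^2$, and equals $1$ for $\kappa=1$. So every point of $(0,1]$ is reached. The least $\kappa$ reaching it is an increasing, hence Borel, function of the point. ∎

For a polynomial $h(\theta,s)$ with $h(0,0)=0$, consider

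$$\dot s=c,\qquad\dot r=c\,\partial_\theta h+\partial_sh,\qquad\dot z=r^2-2crh+h^2=(r-ch)^2.\tag{3.3}$$

We call this turn a *test of* $\varepsilon\in(0,1]$ if $h=s(\varepsilon-s)$, and an *announcement* if $h=s(\theta-2s)$.

**Lemma 3.2.** *(i) In a test, $z(1)=r(1)=0$ can be achieved if and only if $1/\varepsilon\in\mathbb N=\{1,2,\dots\}$.*

*(ii) In an announcement, for every $y\in(0,1]$ one can achieve $z(1)=0$ and $2s(1)=y$, by a control which is Borel in $(\theta,y)$. Any control achieving this satisfies*

$$y=2\cdot3^ks(3^{-k})\quad\text{for all }k\in\mathbb N.\tag{3.4}$$

**Proof.** Write $H(\theta)=h(\theta,s(\theta))$. If $z(1)=0$, then $r=cH$ a.e. Hence $|r|=|H|$ everywhere, and $c$ is a.e. constant on each component of $O=\{H\ne0\}$. In both cases the complement of $O$ is null. Indeed, $s$ has slope $\pm1$ a.e., whereas $\{h=0\}$ consists of lines of slope $0$ or $1/2$.

Conversely, suppose that $c$ is piecewise constant on every $[\delta,1]$, $\delta>0$, and switches only at zeros of $H$. Then $cH$ is continuous and vanishes at $0$. Between switches its derivative is $c(\partial_\theta h+c\,\partial_sh)=\dot r$. So $r=cH$ and $z(1)=0$.

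(i) If $z(1)=r(1)=0$, then $s(0),s(1)\in\{0,\varepsilon\}$. On each component of $O$, the path $s$ runs at unit speed from one of the levels $0,\varepsilon$ to the other. So each component has length $\varepsilon$, and these lengths add up to $1$. Conversely, if $1/\varepsilon\in\mathbb N$, take $s(\theta)=\operatorname{dist}(\theta,2\varepsilon\mathbb Z)$.

(ii) The path $s_\kappa(\theta)=\operatorname{dist}(\theta,\{\kappa3^j:j\in\mathbb Z\})$ switches only on the lines $s=0$ and $s=\theta/2$. For $\kappa=1+y/2$ it ends at $y/2$.

Now let $z(1)=0$ and $0<s(1)\le1/2$. On a component of $O$ where $s>\theta/2$ the slope must be $+1$. This component then extends to $1$ and gives $s(1)>1/2$. Likewise, a component where $s<0$ gives $s(1)<0$. Hence $0\le s\le\theta/2$, and no component starts at $0$.

Every component is therefore the trace on $(0,1]$ of an ascent $(\theta_0,2\theta_0)$ or a descent $(\theta_0,3\theta_0/2)$, with $\theta_0>0$. Only finitely many components meet $[\delta,1]$. Since $O$ has full measure, they are adjacent and alternate. Thus $s=s_\kappa$ for some $\kappa>0$, and (3.4) follows from $s_\kappa(\theta/3)=s_\kappa(\theta)/3$. ∎

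Next we encode sets in the parameter $p$. Put $\langle i,j\rangle=(i+j)^2+i$. For $m=(m_0,\dots,m_3)\in\mathbb N^4$ let $k(m)=\langle m_0,\langle m_1,\langle m_2,m_3\rangle\rangle\rangle$. This polynomial is injective on $\mathbb N^4$ and at least $5$ there. Given $p$ and $y_1,\dots,y_4\in(0,1]$, consider the following system in the eight unknowns $(m,q)\in\mathbb N^4\times\mathbb N^4$:

$$\begin{gathered}m_0y_4\ge1,\qquad m_i-1<m_0y_i\le m_i\ \ (i=1,2,3),\qquad q_1q_3-q_2q_4=1,\\ k(m)^2q_1^2(q_1p-q_2)^2<1<(k(m)+1)^2q_1^2(q_1p-q_2)^2.\end{gathered}\tag{3.5}$$

Let $\Gamma_p$ be the set of $(y_1,y_2,y_3)\in(0,1]^3$ for which (3.5) is solvable for every $y_4\in(0,1]$. It suffices to check $y_4=1,1/2,1/3,\dots$, so $\Gamma_p$ is Borel. Hence

$$C_p=\{(y_1,y_2)\in(0,1]^2:\ (y_1,y_2,y_3)\notin\Gamma_p\text{ for all }y_3\in(0,1]\}$$

is coanalytic.

**Lemma 3.3.** *Every coanalytic subset of $(0,1]^2$ equals $C_p$ for some $p\in(0,1)$.*

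**Proof.** Its complement is the projection of a closed subset of $(0,1]^2\times((0,1)\setminus\mathbb Q)$, hence of a $G_\delta$ set $\Gamma\subset(0,1]^3$. We find $p$ with $\Gamma_p=\Gamma$.

Write $\Gamma=\bigcap_jO_j$ with decreasing relatively open sets $O_j$. Split each $O_j$ into disjoint dyadic cubes

$$Q(m)=\prod_{i=1}^3\Big(\frac{m_i-1}{m_0},\frac{m_i}{m_0}\Big],\qquad m_0\ge j.$$

Let $\mathcal K$ consist of the codes $k(m)$ of all these cubes and of the unit cube. A point of $\Gamma$ lies in coded cubes with arbitrarily large $m_0$. A point outside $\Gamma$ lies in only finitely many coded cubes.

Let $p=[0;k_1,k_2,\dots]$ be a continued fraction with $k_1=k_2$ and $\{k_j:j\ge2\}=\mathcal K$. Its convergents $a_j/d_j$, $j\ge1$, satisfy

$$\frac1{d_j|d_jp-a_j|}=k_{j+1}+[0;k_{j+2},\dots]+\frac{d_{j-1}}{d_j}\in(k_{j+1},k_{j+1}+1),$$

because all partial quotients are at least $5$. By Legendre's theorem [14], every reduced fraction $q_2/q_1$ with $q_1|q_1p-q_2|<1/2$ is a convergent. So the conditions of (3.5) involving $q$ can be met exactly when $k(m)\in\mathcal K$. The other conditions say that $(y_1,y_2,y_3)\in Q(m)$ and $m_0\ge1/y_4$. Hence $\Gamma_p=\Gamma$. ∎

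We turn (3.5) into one equation. Replace its unknowns by $1/\varepsilon_1,\dots,1/\varepsilon_8$. Write each of its nine inequalities as $g\ge0$ or $g>0$. Replace it by $g=(1/w-1)^2$ or $g\,(1/w-1)^2=1$, respectively, with a new variable $w\in(0,1]$. Clear the denominators in the ten resulting equations and add the squares of the differences of their sides.

This gives an integer polynomial $\Pi(p,y,\varepsilon,w)\ge0$. Eight positive integers $1/\varepsilon_i$ solve (3.5) if and only if $\Pi=0$ for some $w\in(0,1]^9$. This $w$ is then an explicit Borel function of the other variables.

The game is played as follows.

| Turns | Player | Action |
|---|---|---|
| 1 | II | announcement, with coordinates $s_0,r_0,z_0$ and a clock coordinate for $\theta$ |
| 2, 3, 4, 5 | II, I, II, I | choice of $y_1,y_2,y_3,y_4$ |
| 6–23 | II | choice of $\varepsilon_1,\dots,\varepsilon_8,w_1,\dots,w_9,y_5$ |
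| 24–31 | II | test of each $\varepsilon_i$, with coordinates $s_i,r_i,z_i$ |

The parameter $p$ is one more coordinate, frozen throughout. Put

$$R=y_5\Big(z_0+(2s_0-y_1)^2+\Pi+\sum_{i=1}^8(z_i+r_i^2)\Big).\tag{3.6}$$

At time $T$ we have $y_5>0$, and the terms in parentheses are nonnegative and bounded uniformly in the controls.

**Lemma 3.4.** *A polynomial map carries these trajectories to those of a system (3.1), with $X_1=R$ as first coordinate.*

**Proof.** Order the coordinates by turns, beginning with $p$ and the clock. Within a turn use the order $a,y$ or $s,r,z$. The derivative of each coordinate is then $g+cg'$, where $g,g'$ are integer polynomials in earlier coordinates.

Successively give each coordinate a positive integer weight larger than the weighted degrees of its $g$ and $g'$. Differentiation along the system does not increase weighted degree. Let $X$ consist of $R$, followed by the finitely many monomials whose weighted degree is at most that of $R$. On turn $i$ we get $dX/d\theta=(A_i+cA_i')X$ with integer matrices. In the time $t$ this is (3.1). ∎

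We let $\bar x(p)$ be the image of the initial point $(p,0,\dots,0)$. From now on $R$ denotes the terminal value of (3.6).

A *rule* prescribes, at the beginning of each turn of a player, his control for that turn as a function of $\omega$ and of the trajectory so far. Outside his turns he plays $+1$. We require that the result be admissible against every admissible control of the opponent.

**Lemma 3.5.** *Let $\Phi=\mathbf 1_{\{x_1>0\}}$ and $A\in\mathcal G$. If a rule of Player II ensures $R=0$ a.s. on $A$, then $W^{\mathcal G}=U^{\mathcal G}=0$ on $A$. If a rule of Player I ensures $R>0$ a.s. on $A$, then $W^{\mathcal G}=U^{\mathcal G}=1$ on $A$.*

**Proof.** A rule $\beta$ of Player II is nonanticipative path by path, so it is a strategy. This gives $W^{\mathcal G}=0$ on $A$.

Moreover, $\beta(u)$ on $[0,i]$ depends only on $u$ on $[0,i-1]$. Given a strategy $\alpha$ and any $v^0$, put $v^{i+1}=\beta(\alpha(v^i))$. By induction $v^{i+1}=v^i$ on $[0,i]$. So $v=v^T$ satisfies $v=\beta(\alpha(v))$ and yields $R=0$ on $A$ against $\alpha$. Hence $U^{\mathcal G}=0$ on $A$. The second assertion is symmetric. ∎

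**Proof of Theorem 3.1.**

*1st step: the play after $y_1,y_2$ are chosen.* On the event $(y_1,y_2)\notin C_p$, Player II selects $y_3$ with $(y_1,y_2,y_3)\in\Gamma_p$, using Lemma 2.1(i). After seeing $y_4$, he takes the first solution of (3.5) in a fixed enumeration of $\mathbb N^8$. He chooses the corresponding $\varepsilon,w$ and passes all tests. These choices are admissible because the filtration is complete. If he has announced $y_1$ as in Lemma 3.2(ii), he obtains $R=0$.

On the event $(y_1,y_2)\in C_p$ we have $(y_1,y_2,y_3)\notin\Gamma_p$. Player I chooses $y_4=1/j$, with $j$ the least integer making (3.5) unsolvable. If $R=0$, all tests are passed and $\Pi=0$. By Lemma 3.2(i), the numbers $1/\varepsilon_i$ are then integers solving (3.5), a contradiction. So $R>0$.

*2nd step: Player I on the atoms.* Suppose that all vertical sections of $C_p$ are nonempty. Let $g$ be any selector, measurable or not. For every control of Player II, the random variable

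$$\eta=\limsup_{k\to\infty}\,2\cdot3^ks_0(3^{-k})$$

is $\mathcal G$-measurable, by right-continuity of $\mathbb F^{\mathcal G}$ at time $0$. So it is a.s. constant on each atom of $\mathcal G$.

Player I chooses $y_2=g(\eta)$ on $\operatorname{At}(\mathcal G)\cap\{0<\eta\le1\}$, and $y_2=1$ elsewhere. There are only countably many atoms, so this choice is measurable. He continues as in the first step. If $R=0$, then (3.4) gives $y_1=\eta$. On $\operatorname{At}(\mathcal G)$ this forces $(y_1,y_2)\in C_p$, hence $R>0$. Thus this rule ensures $R>0$ on $\operatorname{At}(\mathcal G)$.

*3rd step: proof of (i).* If the section of $C_p$ at some $y_1$ is empty, Player II announces and chooses this number. All values are then $0$.

Otherwise, Lemma 2.1(ii) gives a selector $g$ on $(0,1]$ with coanalytic graph. The preimages under $g$ of a Borel set and of its complement are both $\mathbf\Sigma^1_2$, hence $\mathbf\Delta^1_2$. By (M), $g$ is universally measurable. So the choice $y_2=g(y_1)$ is admissible, and all values are $1$.

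*4th step: proof of (ii).* Let $D\subset(0,1]$ be a nonmeasurable $\mathbf\Delta^1_2$ set. Write $D$ and $(0,1]\setminus D$ as the projections of coanalytic sets

$$C'\subset(0,1]\times(0,\tfrac12],\qquad C''\subset(0,1]\times(\tfrac12,1].$$

Choose $p$ with $C_p=C'\cup C''$. All sections of $C_p$ are nonempty, so the second step gives (3.2) on $\operatorname{At}(\mathcal G)$.

Remove a Borel kernel of $D$ from a Borel hull of $D$. The remaining set has positive measure. Let $\nu$ be normalized Lebesgue measure on it. Every compact subset of $D$, and every compact subset of its complement, is $\nu$-null.

Suppose that $A=\Omega\setminus\operatorname{At}(\mathcal G)$ has positive probability. There is a $\mathcal G$-measurable $\xi$ with values in $(0,1]$ and law $\nu$ under $P(\cdot\mid A)$. Player II announces and chooses $y_1=\xi$. We claim that, for every random variable $y_2$,

$$P\big((\xi,y_2)\in C_p\mid A\big)=0.$$

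Otherwise, by inner regularity, the conditional law of $(\xi,y_2)$ charges a compact subset of $C'$ or of $C''$. Its projection is a compact subset of $D$ or of its complement with positive $\nu$-measure, which is impossible. By the first step, Player II ensures $R=0$ on $A$. This proves (3.2).

Finally, restart the game at time $2$ from a reachable state. Now $y_1\in(0,1]$ is a fixed number. Player I chooses a fixed $y_2$ with $(y_1,y_2)\in C_p$ and ensures $R>0$. Hence $W(2,x)=1$.

*5th step: proof of (iii).* The cost is now $E[R\mid\mathcal G]\ge0$. Player II makes it uniformly small by choosing $y_5$ small, so the value is $0$. If $\mathcal G$ is atomless, the rule of the fourth step is optimal. If not, combine the rule of the second step with the fixed point in Lemma 3.5. Against every $\beta$, this gives a control with $R>0$ on $\operatorname{At}(\mathcal G)$. So no strategy is optimal. ∎

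**Remark 3.2.** Exchanging the players gives an example with the upper semicontinuous payoff $\mathbf 1_{\{x_1\le0\}}$. Also, Lemma 3.5 uses the opponent's nonanticipativity only at deterministic times. So the values without past are the same for the strategies of [8].

## 4 Value functions with an arbitrary past

We return to general data satisfying (H), and we fix $t$. The set $\mathcal U^0$ is a Polish space for the metric $d(u,u')=E\int_t^Td_{\mathbb U}(u_s,u'_s)ds$, and so is $\mathcal V^0$. For two controls put

$$S(u,u')=\inf\Big\{s\ge t:\int_t^sd_{\mathbb U}(u_r,u'_r)dr>0\Big\}\wedge T.$$

This is the largest stopping time up to which they agree. For controls without past, define the real numbers

$$J(x,u,v)=Y_t^{t,x;u,v},\qquad N(u,u',v,v')=E\int_t^{S(u,u')}d_{\mathbb V}(v_s,v'_s)ds.$$

We write $L^0(\mathcal G;\mathcal S)$ for the classes of $\mathcal G$-measurable random elements of a Polish space $\mathcal S$.

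**Lemma 4.1.** *The functions $J$ and $N$ are Borel. For every past $\mathcal G$ there are bijections $u\mapsto\hat u$ from $\mathcal U^{\mathcal G}$ onto $L^0(\mathcal G;\mathcal U^0)$, and $v\mapsto\hat v$ from $\mathcal V^{\mathcal G}$ onto $L^0(\mathcal G;\mathcal V^0)$, such that a.s.:*

*(i) $E[\int_t^Td_{\mathbb U}(u_s,u'_s)ds\mid\mathcal G]=d(\hat u,\hat u')$, and likewise for $v$;*

*(ii) $Y_t^{t,\zeta;u,v}=J(\zeta,\hat u,\hat v)$ for $\zeta\in L^2(\mathcal G;\mathbb R^n)$;*

*(iii) $E[\int_t^{S(u,u')}d_{\mathbb V}(v_s,v'_s)ds\mid\mathcal G]=N(\hat u,\hat u',\hat v,\hat v')$.*

The proof is in Section 6.1. For $c\in\mathbb R$, consider the statement

> $\varphi_c(x)$: there is a map $F:\mathcal U^0\to\mathcal V^0$ such that $N(u,u',F(u),F(u'))=0$ and $J(x,u,F(u))\le c$ for all $u,u'\in\mathcal U^0$.

It says that, without the past, Player II can keep the cost at most $c$. Thus

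$$W^0(t,x)=\inf\{c\in\mathbb Q:\varphi_c(x)\}.\tag{4.1}$$

The spaces $\mathcal U^0,\mathcal V^0$ and the Borel functions $J,N$ are coded by a real number. So $\varphi_c$ is a $\Sigma^2_1$ statement with real parameters. That is, it asserts the existence of a set of reals with a property whose quantifiers range only over reals and integers. In other models of set theory, $\varphi_c$ is always read through these codes.

Let $\mathbf V^{\mathcal G}$ be the Boolean-valued universe over the measure algebra of $\mathcal G$. Each statement $\psi$ has a truth value $[\![\psi]\!]$, which is an event of $\mathcal G$ modulo null sets. We use three standard facts [11, 16, 20].

* **(B1)** The points of a Polish space $\mathcal S$ in $\mathbf V^{\mathcal G}$ correspond to the elements $\xi$ of $L^0(\mathcal G;\mathcal S)$. For Borel $D$ we have $[\![\xi\in D]\!]=\{\omega:\xi(\omega)\in D\}$.
* **(B2)** The maps $\mathcal S\to\mathcal S'$ in $\mathbf V^{\mathcal G}$ correspond to the *local* maps $F:L^0(\mathcal G;\mathcal S)\to L^0(\mathcal G;\mathcal S')$, meaning that $F(\xi)=F(\xi')$ a.s. on $\{\xi=\xi'\}$.
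* **(B3)** Universal and existential quantifiers become essential intersections and unions. The union for an existential quantifier is attained by one witness.

**Theorem 4.1.** *Assume (H). Let $\mathcal G$ be a past, $\zeta\in L^2(\mathcal G;\mathbb R^n)$ and $c\in\mathbb R$. Then $[\![\varphi_c(\zeta)]\!]$ is the largest of the events $\{I(t,\zeta;\beta)\le c\}$, $\beta\in\mathcal B^{\mathcal G}$. Consequently, a.s.,*

$$\mathcal W^{\mathcal G}(t,\zeta)(\omega)=\inf\{c\in\mathbb Q:\omega\in[\![\varphi_c(\zeta)]\!]\}.\tag{4.2}$$

**Proof.** We identify $u$ with $\hat u$ and $v$ with $\hat v$. By (B1)–(B3), $[\![\varphi_c(\zeta)]\!]$ is the largest of the events

$$A_F=\operatorname{ess}\bigcap_{u,u'}\big\{N(u,u',F(u),F(u'))=0,\ J(\zeta,u,F(u))\le c\big\},$$

where $F$ ranges over the local maps.

Every strategy $\beta$ is local. Indeed, if $u=u'$ on $A\in\mathcal G$, apply Definition 2.2 to the stopping time $T\mathbf 1_A+t\mathbf 1_{A^c}$ and use Lemma 4.1(i). By Lemma 4.1(ii) and (iii), we have $A_\beta=\{I(t,\zeta;\beta)\le c\}$.

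Conversely, let $F$ be local. Define $\beta(u)$ as $F(u)$ on $A_F$ and as a fixed constant control elsewhere. Then $N(u,u',\beta(u),\beta(u'))=0$ a.s. for all $u,u'$. By Lemma 4.1(iii), $\beta$ is a strategy. It satisfies $I(t,\zeta;\beta)\le c$ on $A_F$. This proves the first assertion.

An essential infimum is the infimum of a countable subfamily. Therefore

$$\{\mathcal W^{\mathcal G}(t,\zeta)<c\}\subset[\![\varphi_c(\zeta)]\!]\subset\{\mathcal W^{\mathcal G}(t,\zeta)\le c\},$$

and (4.2) follows. ∎

**Corollary 4.1.** *Under (H), $W(t,x)$ is deterministic, and for every past $\mathcal G$,*

$$W^{\mathcal G}(t,x)=W^0(t,x)\,\mathbf 1_{\operatorname{At}(\mathcal G)}+W(t,x)\,\mathbf 1_{\Omega\setminus\operatorname{At}(\mathcal G)}.$$

**Proof.** On an atom the Boolean extension is trivial, so (4.2) reduces to (4.1). Off the atoms, the measure algebra is separable and atomless, hence isomorphic to the Lebesgue measure algebra. That algebra is homogeneous, so a statement with parameters in the ground model has truth value $0$ or $1$ in it. Thus, off the atoms, (4.2) is a constant which does not depend on $\mathcal G$. The choice $\mathcal G=\mathcal F_t$ identifies it as $W(t,x)$. ∎

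**Remark 4.1.** Exchanging the players and replacing $Y$ by $-Y$ preserves (H). So the results of Sections 4 and 5 hold for upper values too. If $\mathbb V$ is a single point, Lemma 4.1(ii) gives $W=\sup_uJ=W^0$. The phenomenon of Theorem 3.1 therefore needs two players.

## 5 The past and the DPP: independence theorems

**Theorem 5.1.** *If ZFC is consistent, none of the following statements can be proved or refuted in ZFC.*

*(a) $W=W^0$ for every game satisfying (H).*

*(b) For every game satisfying (H), every $(t,x)$ and every past $\mathcal G$, the value $W^{\mathcal G}(t,x)$ is deterministic.*

*(c) For every game satisfying (H) with Lipschitz $\Phi$, and every $(t,x)$, Player II has an optimal strategy with the past $\mathcal F_t$ if and only if he has one without past.*

We use a well-known property of random reals and recall its proof.

**Lemma 5.1.** *Let $M$ be obtained from a model of ZFC by forcing with the measure algebra of $2^{\omega_1}$. Then a statement with real parameters holds in $M$ if and only if it is forced over $M$ by the Lebesgue measure algebra.*

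**Proof.** The parameters belong to the submodel $M_0$ generated by countably many coordinates. Let $r$ be random over $M$. By the product theorem for measure algebras [1, Chapter 3], both $M$ and $M[r]$ are generic extensions of $M_0$ by the measure algebra of $2^{\omega_1}$. By homogeneity, the statement has truth value $0$ or $1$ in that algebra over $M_0$. So $M$ and $M[r]$ agree on it. ∎

**Proof of Theorem 5.1.** In the constructible universe (M) fails. There (a) and (b) are false by (3.2), and (c) is false by Theorem 3.1(iii).

Now work in the model $M$ of Lemma 5.1, with any game and any past. As in Corollary 4.1, the measure algebra of the past splits into atoms and a Lebesgue part. So $[\![\varphi_c(x)]\!]$ is $\Omega$ if $\varphi_c(x)$ is true, and is empty otherwise. Then (4.1) and (4.2) give $W^{\mathcal G}=W^0$, hence (a) and (b). The first assertion of Theorem 4.1, with $c=W^0(t,x)$, gives (c). ∎

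By Remark 3.1, the DPP under (H) is not provable in ZFC, if ZFC is consistent. It does follow from stronger axioms.

**Theorem 5.2.** *Assume CH and the existence of a proper class of measurable Woodin cardinals. Then, for every game satisfying (H), we have $W=W^0$, each $W(s,\cdot)$ is universally measurable, and the DPP (2.4) holds.*

This large cardinal hypothesis is preserved by set forcing [9, 11], and CH can be forced. Hence, if the hypothesis is consistent with ZFC, the DPP under (H) is independent of ZFC.

The proof has two ingredients. The first holds in ZFC and is proved in Section 6.2.

**Proposition 5.1.** *Under (H), formula (2.4) holds with $W(s,X_s)$ replaced by $\mathcal W(s,X_s)$, the value (2.3) of the game started from the random state $X_s$.*

The second is Woodin's absoluteness theorem, see [17, Section 3.2] and also [7].

**Lemma 5.2 (Woodin).** *Suppose that a model of ZFC satisfies CH and has a proper class of measurable Woodin cardinals. Then it agrees with each of its set-generic extensions satisfying CH on all $\Sigma^2_1$ statements with real parameters from the model.*

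**Proof of Theorem 5.2.** Fix $s<T$ and $c\in\mathbb Q$, and form $\varphi_c$ at the initial time $s$. Let $\nu$ be a Borel probability measure on $\mathbb R^n$. Force over the universe $\mathbf V$ with the Borel sets modulo $\nu$-null sets. Let the Borel set $D_c$ represent the truth value of $\varphi_c$ at the generic point. Call a point of an extension *$\nu$-random* if it avoids all $\nu$-null Borel sets coded in $\mathbf V$.

*1st step.* Let $M$ be a set-generic extension satisfying CH, and let $x\in M$ be $\nu$-random. Then $\mathbf V[x]$ is a generic extension by the above algebra. It satisfies CH and the large cardinal hypothesis, and $M$ is set-generic over it. Lemma 5.2 and the forcing theorem give

$$M\models\varphi_c(x)\iff\mathbf V[x]\models\varphi_c(x)\iff x\in D_c.\tag{5.1}$$

*2nd step.* Obtain $M$ by making the continuum of $\mathbf V$ countable and then forcing CH. In $M$, the points which are not $\nu$-random form a $\nu$-null Borel set. By (5.1), $M$ satisfies the following two statements:

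* there is a $\nu$-null Borel set $Z$ such that $\varphi_c(x)$ holds for all $x\in D_c\setminus Z$;
* there is a $\nu$-null Borel set $Z$ such that $\varphi_c(x)$ fails for all $x\notin D_c\cup Z$.

By the axiom of choice, $\Sigma^2_1$ statements are closed under both kinds of real quantifier. So the first statement is $\Sigma^2_1$, and the second is the negation of a $\Sigma^2_1$ statement. By Lemma 5.2, both hold in $\mathbf V$. Thus $\{x:\varphi_c(x)\}$ differs from $D_c$ by a $\nu$-null set. Since $\nu$ was arbitrary, (4.1) shows that $W^0(s,\cdot)$ is universally measurable.

*3rd step.* Let $\zeta\in L^2(\mathcal F_s;\mathbb R^n)$ and let $\nu$ be its law. The measure algebra of $\mathcal F_s$ is separable, so it preserves CH. By (B1), $\zeta$ names a $\nu$-random point. Hence (5.1) gives $[\![\varphi_c(\zeta)]\!]=\{\zeta\in D_c\}$. By the second step, this event is a.s. equal to $\{\omega:\varphi_c(\zeta(\omega))\}$. Comparing (4.1) with (4.2), we get

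$$\mathcal W(s,\zeta)=W^0(s,\zeta)\quad\text{a.s.}$$

For $s=T$ this identity is trivial. Constant $\zeta$ gives $W=W^0$, and Proposition 5.1 then yields (2.4). ∎

**Remark 5.1.** We do not know whether the large cardinal hypothesis of Theorem 5.2 can be weakened. The example of Section 3 uses degenerate noise and nonconvex sets of velocities. We leave open whether the past can matter under uniform ellipticity, or for semicontinuous payoffs under convexity.

## 6 Appendix

### 6.1 The proof of Lemma 4.1

(i) Call $u$ *simple* if $u=\sum_i\mathbf 1_{A_i}u^i$, with a finite partition $(A_i)\subset\mathcal G$ and $u^i\in\mathcal U^0$. Put $\hat u=u^i$ on $A_i$. For simple controls, (i) holds because $\mathcal G$ is independent of the later noise.

Up to null sets, the predictable $\sigma$-field is generated by the sets $(A\cap A')\times(r,r']$. Here $A\in\mathcal G$, and $A'$ is determined by the increments on $[t,r]$. So simple controls are dense in $\mathcal U^{\mathcal G}$. Their images are dense in $L^0(\mathcal G;\mathcal U^0)$ for the metric $E\,d$. Both spaces are complete, so the map extends to a surjective isometry, and (i) passes to the limit. The same argument applies to $v$.

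(ii) First let $\Phi$ be Lipschitz. Suppose that $\zeta^k\to\zeta$ in $L^2$ and $(u^k,v^k)\to(u,v)$ in measure. Evaluate the coefficients of (2.1) along the limit trajectory $X$, once with $(u^k,v^k)$ and once with $(u,v)$. By continuity and linear growth, the differences tend to $0$ in the respective $L^2$ norms. Gronwall's lemma gives $E\sup_s|X^k_s-X_s|^2\to0$.

Next, evaluate the difference of the drivers of (2.2) at the limit solution $(Y,Z,K)$. It tends to $0$ in measure and is bounded by

$$C\big(1+|X|+|X^k-X|+|Y|+|Z|+\|K\|_{L^2(\lambda)}\big).$$

So it tends to $0$ in $L^2$, and $Y^k_t\to Y_t$ in $L^2$ by [3, Lemma 2.3]. In particular, $J$ is continuous. Identity (ii) holds for simple $\zeta,u,v$ by locality, and in general by approximation.

Now let $\Phi_k\to\Phi$ pointwise, with a common linear bound. Then $\Phi_k(X_T)\to\Phi(X_T)$ in $L^2$, so the costs converge. Thus Borel measurability of $J$ and identity (ii) are preserved under such limits. Starting from bounded Lipschitz functions, we obtain them for all bounded Borel $\Phi$. Truncation gives the general case.

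(iii) Replace $\mathbf 1_{\{s\le S(u,u')\}}$ by $\exp\big(-k\int_t^sd_{\mathbb U}(u_r,u'_r)dr\big)$. The resulting integral is continuous, in $L^1$, in the four controls. Its expectation defines a continuous function $N_k$. The analogue of (iii) for $N_k$ holds for simple controls by independence, hence for all controls. Letting $k\to\infty$ proves (iii) and shows that $N=\lim N_k$ is Borel. ∎

### 6.2 The proof of Proposition 5.1

We follow the scheme of [3, Section 6.2]. There the strategies for the second period are chosen on a fine partition of the state space, which requires continuity. We use a well-ordering instead.

Denote the right-hand side of the claimed identity by $\widetilde W$, and concatenation at time $s$ by $\oplus$. By uniqueness,

$$Y_t^{t,x;u,v}=G_{t,s}^{t,x;u,v}\big[Y_s^{s,X_s;u,v}\big].\tag{6.1}$$

The operator $G_{t,s}$ is monotone. It changes by at most $C\varepsilon$ when its argument is shifted by $\varepsilon$. Controls and strategies can be pasted along countable partitions which are measurable at their initial time. By locality, every essential supremum and infimum below is therefore attained a.s. up to any $\varepsilon>0$.

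*The inequality $\widetilde W\le W(t,x)$.* Let $\beta$ be a strategy on $[t,T]$. Its restriction $\beta_1(u_1)=\beta(u_1\oplus u_2)|_{[t,s]}$ does not depend on $u_2$ and is a strategy. Fix $u_1$ and put $\zeta=X_s^{t,x;u_1,\beta_1(u_1)}$. The map $\beta_2=\beta(u_1\oplus\cdot)|_{[s,T]}$ is a strategy on $[s,T]$. So some $u_2$ satisfies

$$Y_s^{s,\zeta;u_2,\beta_2(u_2)}\ge\mathcal W(s,\zeta)-\varepsilon.$$

By (6.1), $G_{t,s}^{t,x;u_1,\beta_1(u_1)}[\mathcal W(s,\zeta)]\le I(t,x;\beta)+C\varepsilon$. Take the supremum over $u_1$, then the infimum over $\beta$, and let $\varepsilon\to0$.

*The inequality $W(t,x)\le\widetilde W$.* Well-order $L^2(\mathcal F_s;\mathbb R^n)$ as $(\zeta_\iota)$. For each $\iota$ choose $\beta^\iota$ with $I(s,\zeta_\iota;\beta^\iota)\le\mathcal W(s,\zeta_\iota)+\varepsilon$. For any $\zeta$ in this space, put

$$A_\iota(\zeta)=\{\zeta=\zeta_\iota\}\setminus\operatorname{ess}\bigcup_{\iota'<\iota}\{\zeta=\zeta_{\iota'}\}.$$

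These events are a.s. disjoint, so only countably many are nonnull. Their essential union is $\Omega$, because $\zeta$ itself occurs in the list. Moreover, $A_\iota(\zeta)$ and $A_\iota(\zeta')$ agree a.s. on $\{\zeta=\zeta'\}$. Define the strategy $\beta_\zeta=\sum_\iota\mathbf 1_{A_\iota(\zeta)}\beta^\iota$. By locality of the cost, and hence of $\mathcal W$,

$$I(s,\zeta;\beta_\zeta)\le\mathcal W(s,\zeta)+\varepsilon.\tag{6.2}$$

Choose $\beta_1$ on $[t,s]$ which is $\varepsilon$-optimal for $\widetilde W$. Set

$$\beta(u_1\oplus u_2)=\beta_1(u_1)\oplus\beta_{\zeta(u_1)}(u_2),\qquad\zeta(u_1)=X_s^{t,x;u_1,\beta_1(u_1)}.$$

To see that $\beta$ is a strategy, let $u,u'$ agree up to a stopping time $S$. Their images agree up to $S\wedge s$. On $\{S>s\}$ we have $\zeta(u_1)=\zeta(u_1')$, so the same strategies $\beta^\iota$ are used there. Each $\beta^\iota$ is nonanticipative for the stopping time $S\vee s$. Hence $\beta(u)$ and $\beta(u')$ agree up to $S$.

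Finally, (6.1) and (6.2) give $I(t,x;\beta)\le\widetilde W+(C+1)\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎

## References

[1] T. Bartoszyński, H. Judah, *Set Theory: On the Structure of the Real Line*, A K Peters, 1995.

[2] I. H. Biswas, On zero-sum stochastic differential games with jump-diffusion driven state: a viscosity solution framework, *SIAM J. Control Optim.* 50 (2012).

[3] R. Buckdahn, Y. Hu, J. Li, Integral-partial differential equations of Isaacs' type related to stochastic differential games with jumps, arXiv:1004.2752, whose numbering we use. Published as: Stochastic representation for solutions of Isaacs' type integral-partial differential equations, *Stochastic Process. Appl.* 121 (2011).

[4] R. Buckdahn, J. Li, Stochastic differential games and viscosity solutions of Hamilton–Jacobi–Bellman–Isaacs equations, *SIAM J. Control Optim.* 47 (2008).

[5] L. Carassus, M. Ferhoune, Nonconcave robust utility maximization under projective determinacy, arXiv:2403.11824.

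[6] J. Claisse, D. Talay, X. Tan, A pseudo-Markov property for controlled diffusion processes, *SIAM J. Control Optim.* 54 (2016).

[7] I. Farah, The extender algebra and $\Sigma^2_1$-absoluteness, arXiv:1005.4193.

[8] W. H. Fleming, P. E. Souganidis, On the existence of value functions of two-player, zero-sum stochastic differential games, *Indiana Univ. Math. J.* 38 (1989).

[9] J. D. Hamkins, W. H. Woodin, Small forcing creates neither strong nor Woodin cardinals, *Proc. Amer. Math. Soc.* 128 (2000).

[10] A. Jamneshan, M. Kupper, J. M. Zapata-García, Parameter-dependent stochastic optimal control in finite discrete time, *J. Optim. Theory Appl.* 186 (2020).

[11] T. Jech, *Set Theory*, third edition, Springer, 2003.

[12] J. P. Jones, Some undecidable determined games, *Internat. J. Game Theory* 11 (1982).

[13] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[14] A. Ya. Khinchin, *Continued Fractions*, University of Chicago Press, 1964.

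[15] N. V. Krylov, On the independence of the value function for stochastic differential games of the probability space, *Stochastic Process. Appl.* 124 (2014).

[16] A. G. Kusraev, S. S. Kutateladze, *Boolean Valued Analysis*, Kluwer, 1999.

[17] P. B. Larson, *The Stationary Tower: Notes on a Course by W. Hugh Woodin*, American Mathematical Society, 2004.

[18] M. Nutz, R. van Handel, Constructing sublinear expectations on path space, *Stochastic Process. Appl.* 123 (2013).

[19] K. Prikry, W. D. Sudderth, Measurability of the value of a parametrized game, *Internat. J. Game Theory* 45 (2016).

[20] D. Scott, A proof of the independence of the continuum hypothesis, *Math. Systems Theory* 1 (1967).

[21] S. Zoble, Universally measurable sets and correlated equilibria, arXiv:2611.13335.
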